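\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\oy}{\overline{\mathbf{y}}}
\newcommand{\oY}{\overline{Y}}

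\title[Boussinesq-like systems with few controls: a short proof]
{A short proof of local controllability to bounded trajectories for Boussinesq-like systems with few controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fern\'andez-Cara and Souza proved that a viscous fluid in dimension $N=2$ or $3$, driven in two independent directions by a temperature and a concentration, is locally exactly controllable to bounded trajectories with $N$ scalar controls. We give a short proof, in bounded $C^2$ domains. It uses no estimate of the pressure and no weighted function spaces. Its only Carleman inequality concerns compactly supported scalar functions and is proved here. The main point is that an adjoint state either decays very fast or keeps half of its mass outside a thin boundary layer. The proof extends to $C^1$ couplings with bounded derivatives under a local independence condition. For linear couplings and $N=3$, it also shows that two controls suffice if the control region contains a one-sided neighborhood of a suitable boundary point.
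\end{abstract}

\maketitle

\section{Introduction}

Throughout, $N\in\{2,3\}$, $T>0$, $\Om\subset\R^N$ is a bounded domain of class $C^2$ with exterior unit normal $\bn$, and $\cO$ is a nonempty open subset of $\Om$. Put $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$. The system studied by Fern\'andez-Cara and Souza in \cite{FS} is
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
\by_t-\Delta\by+(\by\cdot\nabla)\by+\nabla p=\bv1_\cO+\bF(\theta,c),\quad\nabla\cdot\by=0&\text{in }Q,\\[2pt]
\theta_t-\Delta\theta+\by\cdot\nabla\theta=w_11_\cO+f_1(\theta,c)&\text{in }Q,\\[2pt]
c_t-\Delta c+\by\cdot\nabla c=w_21_\cO+f_2(\theta,c)&\text{in }Q,\\[2pt]
(\by,\theta,c)=0&\text{on }\Sigma,\\[2pt]
(\by,\theta,c)(\cdot,0)=Y_0&\text{in }\Om.
\end{array}
\right.
\end{equation}
The state $Y=(\by,\theta,c)$ consists of a velocity, a temperature and a concentration, and $q=(\bv,w_1,w_2)$ is the control. The coupling satisfies
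\begin{equation}\label{hypF}
\cF:=(\bF,f_1,f_2)\in C^1(\R^2;\R^{N+2}),\qquad D\cF\text{ is bounded},\qquad\cF(0)=0.
\end{equation}
We regard $\cF$ as a function of $Y$ that does not depend on $\by$. Set
\begin{gather*}
\mathbf H=\{\bu\in L^2(\Om)^N:\nabla\cdot\bu=0,\ \bu\cdot\bn|_{\partial\Om}=0\},\qquad
\mathbf V=\mathbf H\cap H^1_0(\Om)^N,\\
\cH=\mathbf H\times L^2(\Om)^2,\qquad \cV=\mathbf V\times H^1_0(\Om)^2.
\end{gather*}
A \emph{weak solution} is a function $Y\in L^2(0,T;\cV)$, weakly continuous from $[0,T]$ to $\cH$, that satisfies \eqref{system} in the sense of distributions for some pressure $p$. The target is a trajectory $\oY=(\oy,\overline\theta,\overline c)$ such that
\begin{equation}\label{traj}
\oY\text{ is a weak solution with }q=0,\qquad\oY\in L^\infty(Q)^{N+2}.
\end{equation}

The main theorem concerns the linear coupling
\begin{equation}\label{case1}
f_1=f_2=0,\qquad\bF(\theta,c)=\theta\be_N+c\bh,\qquad\be_N\text{ and }\bh\text{ linearly independent},
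\end{equation}
where $\be_1,\dots,\be_N$ is the canonical basis and $\bh\in\R^N$.

\begin{theorem}\label{th1}
Assume \eqref{traj} and \eqref{case1}. There is $\delta>0$ with the following property. For every $Y_0\in\cH$ with $\|Y_0-\oY(0)\|_{L^2(\Om)}\le\delta$, there are a control $(\bv,w_1,w_2)\in L^2(\cO\times(0,T))^{N+2}$, with $v_i\equiv v_N\equiv0$ for some $i<N$, and a weak solution $Y$ of \eqref{system} such that $Y(T)=\oY(T)$.
\end{theorem}

For a general coupling, \eqref{case1} is replaced by the following condition:
\begin{equation}\label{case2}
\begin{array}{l}
\partial_\theta\bF(\overline\theta,\overline c)\text{ and }\partial_c\bF(\overline\theta,\overline c)\text{ are continuous and linearly independent}\\
\text{in }\cO_*\times(0,T),\text{ for some nonempty open set }\cO_*\subset\cO.
\end{array}
\end{equation}

\begin{theorem}\label{th2}
Under \eqref{hypF}, \eqref{traj} and \eqref{case2}, the conclusion of Theorem~\ref{th1} holds with $v_i\equiv v_j\equiv0$ for some $i\ne j$.
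\end{theorem}

Finally, let $N=3$ and suppose that, for some $x^0\in\partial\Om$ and $r>0$,
\begin{equation}\label{geom}
\Om\cap B_r(x^0)\subset\cO,\qquad h_1n_2(x^0)-h_2n_1(x^0)\ne0.
\end{equation}

\begin{theorem}\label{th3}
If $N=3$ and \eqref{traj}, \eqref{case1} and \eqref{geom} hold, then the conclusion of Theorem~\ref{th1} holds with $\bv\equiv\mathbf 0$.
\end{theorem}

These are Theorems 1.1--1.3 of \cite{FS}. Two assumptions made there are not needed: the integrability of $\oY_t$ and, for $N=3$, the closeness of the initial velocities in $L^4$ (see Section~\ref{class}). For the third theorem, the first condition in \eqref{geom} is written in \cite{FS} as $B_r(x^0)\cap\partial\Om\subset\overline\cO$. The proof there uses a one-sided neighborhood of $x^0$ contained in $\cO$, and we adopt that reading. Nothing is claimed in Theorem~\ref{th3} for irregular sets that satisfy only the weaker inclusion.

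The proof in \cite{FS} follows \cite{FGIP1,FGIP2,Gu}. It combines a parabolic Carleman estimate with singular weights, the elliptic Carleman estimate of \cite{IP} for the pressure, local estimates of the time derivative and the Laplacian of the adjoint velocity, and an inverse mapping theorem in weighted spaces. Later treatments of fluid systems remove the pressure by taking the curl \cite{IPY,Pu}. Since the vorticity has no boundary condition, they need the sharp Carleman estimate of \cite{IPY} with nonhomogeneous boundary data. The recent approach of \cite{HS} to the Boussinesq system treats the zero trajectory and rests on a spectral inequality for the Stokes operator. The global results of \cite{LLWZ} for the Navier--Stokes equations take the linear theory of \cite{FGIP1} as an input.

None of these results is used here. On a time interval of length about $1/s$, we look at the quotient $\|\nabla\Phi\|_{L^2}^2/\|\Phi\|_{L^2}^2$ of an adjoint state $\Phi$. If it exceeds $s^7$ at the midpoint, then $\Phi$ decays by a factor $e^{-s^6}$. If not, Hardy's inequality shows that little of $\Phi$ lies within distance $s^{-4}$ of $\partial\Om$. We can then cut off the vorticity in a thinner layer, and an interior Carleman estimate observes $\Phi$ at cost $e^{Cs^5}$. The decay beats the cost, so a Newton-type iteration reaches the trajectory.

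What we contribute is this way of avoiding all boundary estimates. The separate tools are known. The differential inequality for the quotient comes from backward uniqueness \cite{BT}, and frequency functions were used for observability in \cite{PW}. The spatial weight and the Carleman computation are those of \cite{FI}. Estimating velocity and vorticity together with a regular weight is done in \cite{ILY}, the closest precedent for Lemma~\ref{lower}; cutting off along level sets of the weight is classical in unique continuation. Velocity components are recovered from the scalar equations as in \cite{FGIP2,FS}. The balance between cost and decay is due to \cite{LR}; see also \cite{Mi}. For time iterations in nonlinear problems, see \cite{LTT,Ma,HS,LLWZ}.

Section~\ref{sec2} sets up the equations and states the Carleman estimate. Sections~\ref{sec3}, \ref{sec4} and~\ref{sec5} prove the three theorems, and Section~\ref{sec6} contains some comments. The Appendix proves the Carleman estimate and a regularity property of $\oY$.

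\section{A preliminary result}\label{sec2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Om)$, and $\|\cdot\|_S$ for the norm of $L^2(S)$. Let $P$ be the orthogonal projection onto $\cH$, and let $A=-P\Delta$ with domain $\cV\cap H^2(\Om)^{N+2}$. We recall the basic $L^2$ theory \cite{Te}. The operator $A$ is positive and self-adjoint, $(AU,U)=\|\nabla U\|^2$, and $\|U\|_{H^2}\le C\|AU\|$. For $J=(a,b)$, the space
\[
X(J)=L^2(J;D(A))\cap H^1(J;\cH),\qquad
\|U\|_{X(J)}=\sup_J\|\nabla U\|+\|AU\|_{\Om\times J}+\|U_t\|_{\Om\times J},
\]
is contained in $C(\overline J;\cV)$. Given $U_a\in\cV$ and $g\in L^2(\Om\times J)^{N+2}$, the problem $U_t+AU=Pg$, $U(a)=U_a$ has a unique solution in $X(J)$, and
\begin{equation}\label{maxreg}
\|U\|_{X(J)}\le C\big(\|\nabla U_a\|+\|g\|_{\Om\times J}\big)
\end{equation}
with $C$ independent of $J$.

The difference $U=(\bu,\phi,z)=Y-\oY$ must be driven to zero. Its equation is
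\begin{equation}\label{nonlin}
U_t+AU+P\big[(\oy\cdot\nabla)U+(\bu\cdot\nabla)\oY+(\bu\cdot\nabla)U\big]
=P\big[\cF(\oY+U)-\cF(\oY)+q1_\cO\big],
\end{equation}
the pressure being recovered by de Rham's theorem. If $q=0$, multiplication by $U$ gives $\frac12\frac{d}{dt}\|U\|^2+\|\nabla U\|^2\le C\|U\|\,\|\nabla U\|$, because $\oY$ is bounded and $\cF$ is Lipschitz. Hence
\begin{equation}\label{energy}
\sup_J\|U\|+\|\nabla U\|_{\Om\times J}\le C\|U(a)\|
\end{equation}
for uncontrolled solutions in $X(J)$. Leray's Galerkin construction \cite{Te} gives, for $q=0$ and any $U(0)\in\cH$, a weak solution that satisfies \eqref{energy} on $(0,T)$.

Fix $0<t_1<t_2<T$. Parabolic smoothing (see the Appendix) gives
\begin{equation}\label{lip}
\nabla\oY\in L^\infty(\Om\times(t_1,t_2)).
\end{equation}
On intervals $J\subset(t_1,t_2)$, we consider the linear system
\begin{equation}\label{lin}
U_t+AU+RU=Pg,\quad U(a)=U_a,\qquad RU:=P\big[(\oy\cdot\nabla)U+(\bu\cdot\nabla)\oY-MU\big].
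\end{equation}
Here $M(x,t)$ is a measurable matrix with $|M|\le\sup|D\cF|$, of the form
\[
MU=(\bG\phi+\bL z,\ m_{11}\phi+m_{12}z,\ m_{21}\phi+m_{22}z).
\]
For Theorems~\ref{th1} and~\ref{th3}, $M$ is the constant matrix $D\cF$, so that $\bG=\be_N$, $\bL=\bh$ and $m_{ij}=0$. The adjoint system is
\begin{equation}\label{adj}
\Phi_t=A\Phi+R^*\Phi,\qquad
R^*\Phi=-P\Big[(\oy\cdot\nabla)\Phi+\Big(\sum_{j=1}^{N+2}\oY_j\nabla\Phi_j,0,0\Big)+M^{\top}\Phi\Big].
\end{equation}
By \eqref{lip}, Poincar\'e's inequality and the embedding $H^1\subset L^4$,
\begin{equation}\label{bounds}
\|RU\|+\|R^*U\|\le C\|\nabla U\|,\qquad
\|(\bu\cdot\nabla)\widetilde U\|_{\Om\times J}\le C\|U\|_{X(J)}\|\widetilde U\|_{X(J)}.
\end{equation}
In particular, $R$, $R^*$ and $U\mapsto\cF(\oY+U)-\cF(\oY)$ have Lipschitz constants at most $C|J|^{1/2}$ from $X(J)$ to $L^2(\Om\times J)$. For short $J$, the contraction principle therefore gives two facts.
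\begin{itemize}
\item System \eqref{lin} has a unique solution in $X(J)$, which satisfies \eqref{maxreg}. Likewise, \eqref{adj} has a unique solution in $X(J)$ for each $\Phi(b)\in\cV$.
\item If $\|\nabla U_a\|+\|q\|_{\cO\times J}$ is below a fixed positive constant, then \eqref{nonlin} has a solution in $X(J)$ with $U(a)=U_a$. It depends continuously on $q$ and satisfies \eqref{maxreg} with $g=q1_\cO$.
\end{itemize}

Let $\om\subset\subset\Om$ be a ball. By \cite[Lemma~1.1]{FI}, there is $\eta\in C^2(\overline\Om)$ with
\[
\eta>0\text{ in }\Om,\qquad\eta=0\text{ on }\partial\Om,\qquad\nabla\eta\ne0\text{ in }\overline\Om\setminus\om.
\]
The next estimate is proved in the Appendix by integration by parts.

\begin{proposition}\label{carleman}
There are $\lambda\ge1$, $\tau_0$ and $C$, depending only on $\Om$, $\om$ and $\eta$, such that, with $\rho=e^{\lambda\eta}$,
\[
\tau^{3/2}\|e^{\tau\rho}g\|_{\Om\times\R}+\tau^{1/2}\|e^{\tau\rho}\nabla g\|_{\Om\times\R}
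\le C\|e^{\tau\rho}(\sigma\partial_t+\Delta)g\|_{\Om\times\R}+C\tau^{3/2}\|e^{\tau\rho}g\|_{\om\times\R}
\]
whenever $\tau\ge\tau_0$, $\sigma\in\{0,1\}$, $g$ has compact support in $\Om\times\R$, and $g$, $\nabla g$ and $(\sigma\partial_t+\Delta)g$ are square integrable.
\end{proposition}

\section{Proof of Theorem \ref{th1}}\label{sec3}

From now on, $s$ is a large parameter and
\[
J=(a,b)=(a,a+8/s)\subset(t_1,t_2),\qquad I=(a,a+4/s),\qquad I_0=(t_0-1/s,\,t_0+1/s),
\]
where $t_0=a+2/s$ is the midpoint of $I$. The constants $C$, and the threshold above which $s$ is called large, do not depend on $s$, $a$, $M$ or the solution considered. The first two lemmas hold for any $M$ as in Section~\ref{sec2}.

\begin{lemma}\label{dichotomy}
Let $s$ be large and let $\Phi\in X(J)$ solve \eqref{adj}. At least one of the following holds.
\begin{enumerate}
\item[(i)] $\|\Phi(a)\|\le e^{-s^6}\|\Phi(b)\|$.
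\item[(ii)] $0<\|\Phi(a)\|\le2\|\Phi(t)\|$ for $t\in I$, and $W(t)=\Phi(t)/\|\Phi(t)\|$ satisfies, for some scalar function $\gamma=\gamma(t)$,
\begin{gather}
W_t=AW+R^*W-\gamma W,\label{eqW}\\
\|W\|_{X(I)}\le Cs^7,\qquad\|\nabla W\|^2+|\gamma|\le Cs^7\quad\text{a.e.\ in }I.\label{estW}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\Phi(a)\ne0$. By uniqueness, $\Phi(t)\ne0$ for all $t\in\overline J$. Put $n=\|\nabla W\|^2$. Then \eqref{eqW} holds with
\[
\gamma=\frac d{dt}\log\|\Phi\|=n+(R^*W,W).
\]
By \eqref{bounds}, $|\gamma-n|\le C\sqrt n$. Thus $\gamma\ge-C$, and $\|\Phi(a)\|\le2\|\Phi(t)\|$ on $J$. Since $(W,W_t)=0$,
\begin{equation}\label{freq}
n'=2(AW,W_t)=2\|W_t\|^2-2(R^*W,W_t)\ge\|W_t\|^2-Cn.
\end{equation}
In particular, $e^{Ct}n(t)$ is nondecreasing.

If $n(a+4/s)\ge s^7$, then $\gamma\ge s^7/2$ on $(a+4/s,b)$. So $\int_J\gamma\,dt\ge2s^6-C/s\ge s^6$, which is (i).

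Otherwise, $n\le2s^7$ and $|\gamma|\le Cs^7$ on $I$. Integrating \eqref{freq} gives $\|W_t\|_{\Om\times I}^2\le Cs^7$, and then \eqref{eqW} gives $\|AW\|_{\Om\times I}\le Cs^7$. This is (ii).
\end{proof}

Write $W=(\bphi,\psi,\zeta)$ and $\cD=\partial_t+\Delta+\oy\cdot\nabla+\gamma$. Equation \eqref{eqW} says that, for some $\pi$,
\begin{gather}
\cD\bphi+\sum_j\oY_j\nabla W_j=\nabla\pi,\qquad\nabla\cdot\bphi=0,\label{eqphi}\\
-\bG\cdot\bphi=\cD\psi+m_{11}\psi+m_{21}\zeta,\qquad
-\bL\cdot\bphi=\cD\zeta+m_{12}\psi+m_{22}\zeta.\label{eqpsi}
\end{gather}
The next lemma is the core of the proof.

\begin{lemma}\label{lower}
Fix a ball $\om\subset\subset\Om$. For large $s$, in case \textup{(ii)} we have $\|W\|_{\om\times I_0}\ge e^{-Cs^5}$.
\end{lemma}

\begin{proof}
$\bullet$ \emph{Removing the pressure.} Let $\xi_{ik}=\partial_i\varphi_k-\partial_k\varphi_i$. From \eqref{eqphi}, in the sense of distributions,
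\[
\Delta\varphi_k=\sum_i\partial_i\xi_{ik},\qquad
\cD\xi_{ik}=\partial_k\oy\cdot\nabla\varphi_i-\partial_i\oy\cdot\nabla\varphi_k+\partial_k\oY\cdot\partial_iW-\partial_i\oY\cdot\partial_kW.
\]
Set $Z=(\bphi,\psi,\zeta,\xi)$. Let $\cL$ act on each component as $\sigma\partial_t+\Delta$, with $\sigma=0$ for $\bphi$ and $\sigma=1$ for the others. These identities, together with \eqref{lip}, \eqref{estW} and \eqref{eqpsi}, give
\begin{equation}\label{Z}
|\cL Z|\le C\big(|\nabla Z|+s^7|Z|\big)\ \text{ in }\Om\times I,\qquad
\|Z\|_{\Om\times I}+\|\nabla Z\|_{\Om\times I}\le Cs^7.
\end{equation}

$\bullet$ \emph{Cutting off.} Take $\rho$ from Proposition~\ref{carleman} and put
\[
\tau=s^5,\qquad\rho_*=\max\rho,\qquad\beta(t)=1+\rho_*s^2(t-t_0)^2,\qquad\ell(x,t)=\tau\big(\rho(x)-\beta(t)\big).
\]
Fix a smooth $\vartheta:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Since $\ell\le0$ on the boundary of $\Om\times I_0$, the functions $\chi=\vartheta(\ell)$ and $g=\chi e^{-\tau\beta}Z$ have compact support in $\Om\times I_0$. Componentwise,
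\[
e^{\tau\rho}\cL g=e^\ell\big[\chi\cL Z-\sigma\tau\beta'\chi Z+2\nabla\chi\cdot\nabla Z+(\sigma\chi_t+\Delta\chi)Z\big].
\]
On $I_0$ we have $\tau|\beta'|\le Cs^6$. The derivatives of $\chi$ that appear here are bounded by $C\tau^2$, and they vanish unless $e^\ell\le e^2$. Using \eqref{Z} and $\chi\nabla Z=\nabla(\chi Z)-Z\nabla\chi$, we get
\[
e^{\tau\rho}|\cL g|\le Ce^{\tau\rho}\big(|\nabla g|+s^7|g|\big)+C\tau^2\big(|Z|+|\nabla Z|\big).
\]
Note that the last term has no exponential weight. Apply Proposition~\ref{carleman} to each component of $g$. Since $s^7=o(\tau^{3/2})$, the terms in $g$ and $\nabla g$ are absorbed. Dividing by $\tau^{3/2}$ and using \eqref{Z} again, we obtain
\begin{equation}\label{upper}
\|e^\ell\chi Z\|_{\Om\times I_0}\le Cs^{10}+Ce^{\rho_*\tau}\|Z\|_{\om\times I_0}.
\end{equation}

$\bullet$ \emph{The left side is exponentially large.} We have $\operatorname{dist}(x,\partial\Om)\le C\eta(x)$, since $\nabla\eta\ne0$ on $\partial\Om$. Hardy's inequality in $H^1_0(\Om)$ and \eqref{estW} give, for $t\in I$,
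\[
\int_{\{\eta<s^{-4}\}}|W|^2\,dx\le s^{-8}\|W/\eta\|^2\le Cs^{-8}\|\nabla W\|^2\le\frac Cs\le\frac12.
\]
Let $E=\{\eta\ge s^{-4}\}\times\{|t-t_0|\le s^{-4}\}$. Since $\|W(t)\|=1$, it follows that $\|W\|_E^2\ge s^{-4}$. On $E$, we have $\ell\ge s^5(s^{-4}-\rho_*s^{-6})\ge s-1$, and so $\chi=1$.

The left side of \eqref{upper} is therefore at least $s^{-2}e^{s-1}$. For large $s$, this forces $\|Z\|_{\om\times I_0}\ge e^{-\rho_*\tau}$. Finally, the interpolation inequality $\|W\|_{H^1(\om)}^2\le C\|W\|_{\om}\|W\|_{H^2(\om)}$ and \eqref{estW} yield
\[
e^{-2\rho_*s^5}\le\|Z\|_{\om\times I_0}^2\le Cs^7\|W\|_{\om\times I_0}.\qedhere
\]
\end{proof}

We now remove two components of $\bphi$ from the observation, still in case (ii). Consider a cut-off
\[
\kappa(x,t)=\kappa_1(x)\,\kappa_2\big(s(t-t_0)\big),
\]
where $\kappa_1\in C_c^\infty(\R^N)$ and $\kappa_2\in C_c^\infty(-2,2)$ are fixed and take values in $[0,1]$, $\Om\cap\operatorname{supp}\kappa_1\subset\cO$, and $\kappa_2=1$ on $[-1,1]$. Fix $\be\in\R^N$. Multiply the equations \eqref{eqpsi} by $\kappa\,\be\cdot\bphi$ and move all derivatives onto this factor. No boundary terms appear, because $W$ vanishes on $\partial\Om$ and $\kappa$ vanishes at the ends of $I$. By \eqref{estW},
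\begin{equation}\label{elim}
\Big|\iint_{\Om\times I}\kappa\,(\bG\cdot\bphi)(\be\cdot\bphi)\Big|
+\Big|\iint_{\Om\times I}\kappa\,(\bL\cdot\bphi)(\be\cdot\bphi)\Big|
\le Cs^7\|(\psi,\zeta)\|_{\cO\times I}.
\end{equation}

For the rest of this section, assume \eqref{case1} and take $M=D\cF$. Let $\Pi$ be the projection of $\R^{N+2}$ onto the controlled coordinates. These are the last two and, if $N=3$, one coordinate $k\in\{1,2\}$ such that $\{\be_3,\bh,\be_k\}$ is a basis. A control with $q=\Pi q$ has the form required in Theorem~\ref{th1}.

\begin{lemma}\label{observability}
For large $s$, every solution $\Phi\in X(J)$ of \eqref{adj} satisfies
\begin{equation}\label{obs}
\|\Phi(a)\|\le K\|\Pi\Phi\|_{\cO\times J}+\eps\|\Phi(b)\|,\qquad K=e^{Cs^5},\quad\eps=e^{-s^6}.
\end{equation}
\end{lemma}

\begin{proof}
Only case (ii) needs attention. Take a ball $\om\subset\subset\cO$ and $\kappa_1\in C_c^\infty(\cO)$ equal to $1$ on $\om$. By the choice of $\Pi$,
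\begin{equation}\label{algebra}
|W|^2\le C\big(|\be_N\cdot\bphi|^2+|\bh\cdot\bphi|^2+|\Pi W|^2\big).
\end{equation}
Multiply by $\kappa$, integrate, and use \eqref{elim} with $\be=\be_N$ and $\be=\bh$. Since $\|\Pi W\|_{\cO\times I}\le1$, this gives $\|W\|_{\om\times I_0}^2\le Cs^7\|\Pi W\|_{\cO\times I}$. By Lemma~\ref{lower},
\[
e^{-Cs^5}\le\|\Pi W\|_{\cO\times I}\le2\|\Pi\Phi\|_{\cO\times I}/\|\Phi(a)\|.\qedhere
\]
\end{proof}

The usual penalized duality argument \cite{GL} turns \eqref{obs} into a control.

\begin{proposition}\label{control}
For large $s$ and every $U_a\in\cV$, there is $q=\Pi q\in L^2(\cO\times J)^{N+2}$ such that the solution $U^{\rm lin}$ of \eqref{lin} with $g=q1_\cO$ satisfies
\[
\|q\|_{\cO\times J}\le2K\|U_a\|,\qquad\|U^{\rm lin}(b)\|\le2\eps\|U_a\|.
\]
\end{proposition}

\begin{proof}
Write $U^{\rm lin}(b)=U^0+\Lambda q$, where $U^0$ is the uncontrolled final state and $\Lambda$ is a bounded linear map from $\{q=\Pi q\}$ to $\cH$. If $\Phi$ solves \eqref{adj} with $\Phi(b)=\Psi\in\cV$, then $(U^0,\Psi)=(U_a,\Phi(a))$ and $\Lambda^*\Psi=\Pi\Phi|_{\cO\times J}$. By \eqref{obs} and density,
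\[
|(U^0,\Psi)|\le\|U_a\|\big(K\|\Lambda^*\Psi\|_{\cO\times J}+\eps\|\Psi\|\big)\qquad\text{for all }\Psi\in\cH.
\]
Choose
\begin{equation}\label{formula}
\Psi=(K^2\Lambda\Lambda^*+\eps^2)^{-1}U^0,\qquad q=-K^2\Lambda^*\Psi.
\end{equation}
Then $U^{\rm lin}(b)=\eps^2\Psi$ and $K^2\|\Lambda^*\Psi\|_{\cO\times J}^2+\eps^2\|\Psi\|^2=(U^0,\Psi)$. Hence $K\|\Lambda^*\Psi\|_{\cO\times J}+\eps\|\Psi\|\le2\|U_a\|$, which gives both bounds.
\end{proof}

It remains to iterate on the nonlinear system.

\smallskip
$\bullet$ \emph{One step.} Let $s$ be large, $J'=(a,a+16/s)\subset(t_1,t_2)$ and $\|\nabla U_a\|\le\eps=e^{-s^6}$. Extend the control of Proposition~\ref{control} by zero to $J'$. Since $K\eps\to0$ as $s\to\infty$, equation \eqref{nonlin} has a solution $U\in X(J')$ with $U(a)=U_a$, and
\begin{equation}\label{step1}
\|q\|_{\cO\times J'}+\|U\|_{X(J')}\le CK\eps\le\eps^{1/2}.
\end{equation}
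On $J$, the difference $U-U^{\rm lin}$ solves \eqref{lin} with zero initial value and $g=-(\bu\cdot\nabla)U$. By \eqref{maxreg} and \eqref{bounds},
\begin{equation}\label{step2}
\|U(b)\|\le\|U^{\rm lin}(b)\|+C\|U\|_{X(J)}^2\le CK^2\eps^2.
\end{equation}
By \eqref{energy} on $(b,b+8/s)$, there is a time $a'$ in that interval with
\begin{equation}\label{step3}
\|\nabla U(a')\|\le Cs^{1/2}K^2\eps^2\le\eps^{3/2}.
\end{equation}

$\bullet$ \emph{Conclusion.} Put $s_j=(3/2)^{j/6}s_0$ and $\eps_j=e^{-s_j^6}$, so that $\eps_{j+1}=\eps_j^{3/2}$. Fix a large $s_0$ with $\sum_j16/s_j<(t_2-t_1)/2$.

Start with an uncontrolled weak solution of \eqref{nonlin} that satisfies $U(0)=Y_0-\oY(0)$ and \eqref{energy}. There is $a_0\in(t_1,(t_1+t_2)/2)$ with $U(a_0)\in\cV$ and $\|\nabla U(a_0)\|\le C\delta$. Choose $\delta$ so that $C\delta\le\eps_0$.

From time $a_0$ on, apply the step above with $s=s_0,s_1,\dots$, starting each step at the time $a'$ given by the previous one. This produces times $a_j\uparrow a_\infty<t_2$, a control $q=\Pi q$ and a solution $U$ such that
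\[
\|\nabla U(a_j)\|\le\eps_j,\qquad\|q\|_{\cO\times(a_j,a_{j+1})}+\|U\|_{X((a_j,a_{j+1}))}\le\eps_j^{1/2}.
\]
These bounds are summable, and $U(t)\to0$ in $\cV$ as $t\uparrow a_\infty$. Extend $q$ and $U$ by zero after $a_\infty$. Then $q$ is square integrable, $U\in X((a_0,T))$, and $Y=\oY+U$ is a weak solution of \eqref{system} with $Y(T)=\oY(T)$. Theorem~\ref{th1} is proved. \qed

\section{Proof of Theorem \ref{th2}}\label{sec4}

Since $\cF$ is only $C^1$, we cannot differentiate $\bG$ and $\bL$, and the Taylor remainder of $\cF$ need not be quadratic. We deal with these two points in turn.

Fix $(x_*,t_*)\in\cO_*\times(0,T)$, and let $\bG_*,\bL_*$ be the values at this point of the two fields in \eqref{case2}. Define $\Pi$ as before, where now, if $N=3$, $k\in\{1,2,3\}$ is such that $\{\bG_*,\bL_*,\be_k\}$ is a basis. Positive definiteness is an open condition, so there is $d>0$ such that
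\begin{equation}\label{algebra2}
|W|^2\le C\big[(\bG\cdot\bphi)(\bG_*\cdot\bphi)+(\bL\cdot\bphi)(\bL_*\cdot\bphi)+|\Pi W|^2\big]
\quad\text{if }|\bG-\bG_*|+|\bL-\bL_*|\le d.
\end{equation}
Call $M$ \emph{admissible} if this last condition holds a.e.\ in $\cO\times J$. In the proof of Lemma~\ref{observability}, replace \eqref{algebra} by \eqref{algebra2}, and use \eqref{elim} with $\be=\bG_*$ and $\be=\bL_*$. This gives \eqref{obs}, and hence Proposition~\ref{control}, with the same $K$ for all admissible $M$.

Shrink $\cO$ to a small ball around $x_*$, and take for $(t_1,t_2)$ a small interval around $t_*$. By \eqref{case2}, the boundedness of $\oY$ and the uniform continuity of $D\cF$ on bounded sets, there is $r>0$ such that $D\cF(\oY+V)$ is admissible whenever $|V|\le r$. For $V\in L^2(\Om\times J)^{N+2}$, define
\[
M[V]=\int_0^1D\cF(\oY+\alpha\widehat V)\,d\alpha,\qquad\widehat V=\frac{rV}{\max\{r,|V|\}}.
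\]
This matrix is admissible, and
\begin{equation}\label{quad}
\big|\cF(\oY+V)-\cF(\oY)-M[V]V\big|\le C|V|\,1_{\{|V|>r\}}\le C|V|^2.
\end{equation}

Fix $s$, $a$ and $U_a$ as in the step of Section~\ref{sec3}. Given $V$, let $q$ be the control \eqref{formula} for the matrix $M[V]$. Let $U$ be the corresponding solution of \eqref{nonlin} on $J'$, and put $\Theta(V)=U|_J$. By \eqref{step1}, the range of $\Theta$ is bounded in $X(J)$, so it is relatively compact in $L^2(\Om\times J)^{N+2}$.

The map $\Theta$ is also continuous. Indeed, $V\mapsto M[V]$ is continuous from $L^2$ to $L^4$, by dominated convergence. Moreover,
\[
\|(M-M')U\|_{\Om\times J}\le C\|M-M'\|_{L^4(\Om\times J)}\|U\|_{X(J)}.
\]
So \eqref{maxreg} shows that $U^0$ and $\Lambda$, the latter in operator norm, depend continuously on $V$. By \eqref{formula}, the same is true of $q$, and hence of $U$.

Schauder's theorem gives a fixed point $V=U|_J$. For this point, $U-U^{\rm lin}$ solves \eqref{lin} with $M=M[U]$, zero initial value and
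\[
g=\cF(\oY+U)-\cF(\oY)-M[U]U-(\bu\cdot\nabla)U.
\]
By \eqref{quad} and \eqref{bounds}, $\|g\|_{\Om\times J}\le C\|U\|_{X(J)}^2$. Thus \eqref{step1}--\eqref{step3} hold, and the iteration of Section~\ref{sec3} proves Theorem~\ref{th2}. \qed

\section{Proof of Theorem \ref{th3}}\label{sec5}

Take $M=D\cF$ and $\Pi W=(\mathbf 0,\psi,\zeta)$. It suffices to prove \eqref{obs} for this $\Pi$, and we may assume that case (ii) of Lemma~\ref{dichotomy} holds.

By \eqref{geom}, there is a unit vector $\bk$, orthogonal to $\be_3$ and $\bh$, with $\bk\cdot\bn(x^0)>0$. Write $\bphi=(\bk\cdot\bphi)\bk+\bphi^\perp$. Then
\[
|\bphi^\perp|^2\le C\big(|\be_3\cdot\bphi|^2+|\bh\cdot\bphi|^2\big),\qquad
\bk\cdot\nabla(\bk\cdot\bphi)=-\nabla\cdot\bphi^\perp.
\]
Let $B=B_{r/2}(x^0)$, and take $\kappa_1\in C_c^\infty(B_r(x^0))$ equal to $1$ on $B$. From \eqref{elim},
\[
\|\kappa\bphi^\perp\|_{\Om\times I}^2\le Cs^7\|\Pi W\|_{\cO\times I}.
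\]
An integration by parts and \eqref{estW} then give
\[
\|\kappa\nabla\bphi^\perp\|_{\Om\times I}^2
=-\iint_{\Om\times I}\kappa\bphi^\perp\cdot\big(\kappa\Delta\bphi^\perp+2(\nabla\kappa\cdot\nabla)\bphi^\perp\big)
\le Cs^{11}\|\Pi W\|_{\cO\times I}^{1/2}.
\]

For small $d>0$, a small ball $\om$ centered at $x^0-d\bk$ satisfies $\om\subset\subset\Om\cap B$ and $\om+2d\bk\subset B\setminus\overline\Om$. Extend $\bphi(t)$ by zero to a function in $H^1(\R^3)^3$, and integrate along the segments $[x,x+2d\bk]\subset B$ with $x\in\om$. This gives $\|\bk\cdot\bphi\|_\om\le2d\,\|\nabla\cdot\bphi^\perp\|_{\Om\cap B}$. Since $\|\Pi W\|_{\cO\times I}\le1$, we conclude that
\[
\|W\|_{\om\times I_0}^2\le Cs^{11}\|\Pi W\|_{\cO\times I}^{1/2}.
\]
Lemma~\ref{lower} yields $\|\Pi W\|_{\cO\times I}\ge e^{-Cs^5}$, and \eqref{obs} follows as in Lemma~\ref{observability}. \qed

\section{Final comments and questions}\label{sec6}

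\subsection{The class of the controlled state}\label{class}

The state is a strong solution from time $a_0$ on. Before that time, it may be any uncontrolled weak solution satisfying \eqref{energy}. Suppose, as in \cite{FS}, that $N=3$ and that $U(0)$ is small in $\mathbf E\times L^2(\Om)^2$, where $\mathbf E=\mathbf H\cap L^4(\Om)^3$. Then the velocity can be taken in the Serrin class $L^\infty(0,T;L^4(\Om)^3)$, by the usual argument for mild solutions \cite{Ka}.

Indeed, the Stokes semigroup is strongly continuous on $\mathbf E$ \cite{Fr}. It maps $\mathbf V'$ to $\mathbf E$ with norm at most $Ct^{-7/8}$, because $\|\bu\|_{L^4}\le C\|\bu\|^{1/4}\|\nabla\bu\|^{3/4}$. Write the transport terms of \eqref{nonlin} in divergence form and take $q=0$. On the ball of radius $r$ of
\[
\{U\in L^2(J;\cV)\cap C(\overline J;\cH):\ \bu\in C(\overline J;\mathbf E)\},\qquad|J|\le1,
\]
the Duhamel map has Lipschitz constant at most $C(|J|^{1/8}+r)$. For small data, finitely many contractions give a solution on $(0,T)$ in this space. It satisfies \eqref{energy}, so it can be used up to time $a_0$. After $a_0$, the embedding $\mathbf V\subset\mathbf E$ applies.

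\subsection{The exponents}

The choice of $\tau=s^5$ and of the threshold $s^7$ meets three requirements. The potential $\gamma$ can be absorbed, since $s^7\ll\tau^{3/2}$. The weight outside the boundary layer beats every power of $s$, since $\tau s^{-4}\gg\log s$. The decay beats the cost, since $\tau\ll s^6$. These exponents are not optimized. The method does not recover the global Carleman inequalities of \cite{FS}, nor the cost $e^{C/T}$ obtained in \cite{HS} for the Boussinesq system at the zero trajectory.

\subsection{The geometric condition}

Lemma~\ref{lower} holds for every ball, and \eqref{geom} serves only to recover $\bk\cdot\bphi$ from $\bphi^\perp$. Can this be done at cost $e^{o(s^6)}$ from an arbitrary $\cO$, for every bounded trajectory? A positive answer would remove \eqref{geom} from Theorem~\ref{th3}.

\section{Appendix}

\noindent$\bullet$ {\sc Proof of Proposition \ref{carleman}.}
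By mollification, we may assume that $g\in C_c^\infty(\Om\times\R)$. Choose a nonnegative $\chi_0\in C_c^\infty(\om)$ such that $|\nabla\eta|^2+\chi_0>0$ on $\overline\Om$. Put
\[
v=e^{\tau\rho}g,\qquad\mu=\lambda^2\rho\,(2|\nabla\eta|^2+\chi_0)\in C^1(\overline\Om),\qquad\nu=\mu-\Delta\rho,
\]
\[
P_1v=\Delta v+\tau^2|\nabla\rho|^2v,\qquad P_2v=\sigma v_t-2\tau\nabla\rho\cdot\nabla v-\tau\mu v.
\]
Then
\begin{equation}\label{split}
P_1v+P_2v=e^{\tau\rho}(\sigma\partial_t+\Delta)g-\tau\nu v.
\end{equation}
All integrals below are over $\Om\times\R$. Since $\rho$ does not depend on $t$, we have $\iint v_t\,P_1v=0$. Integrating the other four products by parts gives
\begin{align*}
\iint P_1v\,P_2v={}&\tau\iint\big[2D^2\rho(\nabla v,\nabla v)+\nu|\nabla v|^2\big]\\
&+\tau^3\iint\big[2D^2\rho(\nabla\rho,\nabla\rho)-\nu|\nabla\rho|^2\big]v^2+\tau\iint v\,\nabla\mu\cdot\nabla v.
\end{align*}
Here
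\[
D^2\rho=\rho\,(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda D^2\eta),\qquad
\nu=\rho\,\big(\lambda^2(|\nabla\eta|^2+\chi_0)-\lambda\Delta\eta\big).
\]
So, with $C_\eta$ depending only on $\eta$, the two brackets are bounded below respectively by
\[
\rho\,\big(\lambda^2(|\nabla\eta|^2+\chi_0)-C_\eta\lambda\big)|\nabla v|^2
\qquad\text{and}\qquad
\rho\,\big(\lambda^2(|\nabla\eta|^2-\chi_0)-C_\eta\lambda\big)|\nabla\rho|^2.
\]
Fix $\lambda\ge1$ so large that the first expression is at least $|\nabla v|^2$ on $\overline\Om$, and the second is at least $1$ on $\overline\Om\setminus\om$. Since $2P_1v\,P_2v\le(P_1v+P_2v)^2$, identity \eqref{split} gives
\[
\iint\big(\tau|\nabla v|^2+\tau^3v^2\big)\le\iint e^{2\tau\rho}|(\sigma\partial_t+\Delta)g|^2
+C\tau^3\|v\|_{\om\times\R}^2+C\iint\big(\tau^2v^2+|\nabla v|^2\big).
\]
The last integral is absorbed for large $\tau$. The proposition follows, since $e^{\tau\rho}\nabla g=\nabla v-\tau v\nabla\rho$. \qed

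\medskip
\noindent$\bullet$ {\sc Proof of \eqref{lip}.}
We use the classical $L^r$ regularity of the Stokes and heat equations in a bounded $C^2$ domain \cite{So,Fr,LSU}. It states that, if $2\le r<\infty$ and $g\in L^r(Q)^{N+2}$, then the weak solution of $V_t+AV=Pg$, $V(0)=0$ has $V$, $V_t$ and $D^2V$ in $L^r(Q)$. By the parabolic Sobolev embedding \cite[Ch.~II, Lemma~3.3]{LSU}, it follows that $\nabla V\in L^{\tilde r}(Q)$ whenever $r\le\tilde r\le\infty$ and $1/\tilde r>1/r-1/(N+2)$.

Apply this to $V=\alpha\oY$, where $\alpha=\alpha(t)$ is smooth and vanishes near $t=0$. The source is
\[
g=\alpha'\oY+\alpha\big[\cF(\oY)-(\oy\cdot\nabla)\oY\big],
\]
and $\oY$ is bounded. Hence, if $\nabla\oY$ belongs to $L^r(\Om\times(t,T))$ for every $t>0$, it also belongs to $L^{\tilde r}(\Om\times(t,T))$ for every $t>0$. Starting from $r=2$, we obtain in turn the exponents $3$, $6$ and $\infty$. \qed

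\end{document}
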